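# On the Communication Complexity of Learning Correlated Equilibria to High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents who know only their own payoffs can learn an $\epsilon$-correlated equilibrium of an $N\times N$ game by exchanging $\tilde O(N/\epsilon^2)$ bits. When $\epsilon$ is a small inverse polynomial in $N$, this is worse than sending a whole payoff matrix. A valid answer of length $O(N\log N)$ always exists at such accuracies, and the best known lower bound is $\Omega(N)$, so it has remained possible that near-linear communication suffices. We show that it does not. For an absolute constant $C$, every randomized protocol that learns an $N^{-C}$-correlated equilibrium exchanges $\Omega(N^{8/7}/\log^{11}N)$ bits. Consequently, uncoupled learners need polynomially many rounds even if they observe each other's entire mixed strategies, to polylogarithmically many bits, and may use them to encode arbitrary messages. We also show that an exact correlated equilibrium requires $\Omega(N^2)$ bits, which is tight up to a logarithmic factor.

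## 1 Introduction

This paper concerns how much two agents with private payoffs must tell each other in order to learn a *correlated equilibrium*. Every uncoupled learning rule is a communication protocol whose messages are the agents' moves, so communication lower bounds apply to all such rules [1, 2]. In an $N\times N$ game, swap-regret minimization reaches accuracy $\epsilon$ with $\tilde O(N/\epsilon^2)$ bits [3]. The true complexity has been asked about repeatedly [4, 5, 6], and it is now known to be polylogarithmic for constant $\epsilon$ [7, 8]. For $\epsilon=1/\mathrm{poly}(N)$, the best bounds we know of are the $\Omega(N)$ of Ganor and Karthik [4] and the trivial $\tilde O(N^2)$. We therefore ask: *Can a correlated equilibrium be learned to inverse-polynomial accuracy with near-linear communication?*

There is a natural barrier at $N$ bits. A rounded Nash equilibrium is a valid answer of length $O(N\log N)$ that each player can verify alone. Nash equilibria are hard to find [5], but a protocol may return any other correlated equilibrium instead. The barrier matters for learning because, in the usual full-information model, one round already reveals a vector of $N$ numbers. A linear lower bound says nothing about the number of such rounds. Our main result is a lower bound of $\tilde\Omega(N^{8/7})$ bits, which answers the question negatively and is, to our knowledge, the first superlinear bound for this problem.

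The proof treats equilibria of high and low rank separately. We hide a random *watermark* in one player's payoffs, so that every equilibrium reveals its projection onto the equilibrium's row space. High-rank equilibria then reveal too much to be learned cheaply. The rest of the game rewards the players for advancing along a hidden line, each step of which requires an inner product of long private vectors. These products are computed by actions shared among many steps. A correlating device can corrupt many of the results only by keeping many steps active at once, and this raises the rank. Low-rank equilibria must therefore lie at the end of the line, which is expensive to find.

Section 2 defines the model. Section 3 introduces the watermark and applies it to exact equilibria. Section 4 constructs the hard game and proves the main theorem, with the longer arguments deferred to the appendices.

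## 2 Preliminaries

**Bi-matrix games with private payoffs.** Alice and Bob each have $N$ actions. Alice knows only her payoff $u_A(a,b)\in[0,1]$, and Bob knows only his payoff $u_B(b,a)\in[0,1]$. In payoffs, a player's own action is written first. For a distribution $z$ over action pairs, $z(S,S')$ is the probability that $a\in S$ and $b\in S'$. Marginals are written $z(a)$ and $z(b)$.

### 2.1 Correlated equilibria

**Definition 2.1 (Correlated equilibrium).** A distribution $z$ is an *$\epsilon$-correlated equilibrium* ($\epsilon$-CE) if
$$\sum_a\max_{a'}\sum_b z(a,b)\big(u_A(a',b)-u_A(a,b)\big)\le\epsilon,$$
and the analogous inequality holds for Bob.

Equivalently, no rule for swapping recommended actions, randomized or not, gains more than $\epsilon$. Rescaling bounded payoffs to $[0,1]$, or rounding them to $O(\log(1/\epsilon))$ bits, changes the required accuracy by only a constant factor. We may also pad a game with duplicate actions, since merging duplicates preserves an $\epsilon$-CE.

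### 2.2 Communication

**Definition 2.2 (Learning protocol).** A protocol *learns an $\epsilon$-CE with $D$ bits* if, on every game, it exchanges at most $D$ bits and Bob outputs an $\epsilon$-CE with probability at least $2/3$.

The players have unlimited computation and both public and private coins. Bob's output is not charged, and may be in any format that determines $z$. Requiring both players to know $z$ can only increase the cost. We will use the lower bound for unique disjointness.

**Theorem 2.3 ([9, 10]).** *Suppose Alice and Bob hold subsets of $[n]$ that share at most one element. Deciding whether the sets intersect, with error at most $1/3$, requires $\Omega(n)$ bits.*

## 3 Lower bound for exact equilibria

We start from generalized matching pennies, the standard device for spreading play over groups of actions [11, 12], and perturb Alice's side.

**Definition 3.1 (Watermarked game).** Partition each player's actions into nonempty *blocks* $0,\dots,J-1$, and let $\gamma=1/(4J)$. A *watermark* is a list of functions $F_0,\dots,F_{J-1}$ from Bob's actions to $[-1,1]$, with $F_0=0$. It is known only to Alice. If $a$ lies in block $j$ and $b$ in block $j'$, the payoffs are
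$$H_A(a,b)=\mathbf 1[j=j']-\gamma F_j(b),\qquad H_B(b,a)=-\mathbf 1[j=j'].$$

A block index used as an argument of $z$ stands for all actions in that block.

**Lemma 3.2.** *If $z$ is a $\delta$-CE of the watermarked game, then for every block $j$,*
$$\sum_a\Big|z(a,j)-z(a,0)-\gamma\sum_b z(a,b)F_j(b)\Big|\le 2J\delta,\qquad \sum_b\big|z(j,b)-z(0,b)\big|\le 4J\delta .$$

The proof is in Appendix A. The lemma says that anyone who knows $z$ can read off the matrix–vector product $zF_j$. At infinite precision this can reveal the entire watermark.

**Theorem 3.3.** *Learning an exact CE requires $\Omega(N^2)$ bits, even when payoffs are rationals with $O(\log N)$ bits.*

*Proof.* Take actions $0,\dots,2n$, each in its own block, and let $e_l$ be the indicator of action $l$. Alice holds uniformly random bits $s_{jl}$ for $n<j\le2n$ and $1\le l\le n$. Set
$$F_1=e_0,\qquad F_l=e_{l-1}-e_0\quad(2\le l\le n),\qquad F_j=\frac1n\sum_{l=1}^n s_{jl}(e_l-e_0)\quad(j>n).$$
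Let $y$ be Bob's marginal in an exact CE. Lemma 3.2 gives $y_j-y_0=\gamma\langle F_j,y\rangle$ for all $j$. Hence $y_l-y_0=\gamma^ly_0$ for $1\le l\le n$, and
$$y_j-y_0=\frac{\gamma y_0}{n}\sum_{l=1}^n s_{jl}\gamma^l\qquad(j>n).$$
Since $y\ne0$, we have $y_0>0$. Since $\gamma<1/2$, the vector $y$ determines all $n^2$ bits. With at most $2^{D+1}$ transcripts, Bob recovers them with probability at most $2^{D+1-n^2}$. $\square$

Sending Alice's matrix matches this bound up to a logarithm. The argument relies on every valid answer being long, which is false at inverse-polynomial accuracy.

## 4 Lower bound for inverse-polynomial accuracy

Let $k$ be a sufficiently large power of two, and set
$$T=k^3,\quad L=1+\log_2T,\quad m=4k^5+2,\quad \theta=\frac1{25L^2},\quad r=\Big\lfloor\frac{k}{L^5}\Big\rfloor,\quad \rho=\Big\lceil\frac{\theta^2r}{128}\Big\rceil .$$

A *vertex* is either the *idle* vertex $o$ or a pair $(t,w)$ with *time* $t\in\{0,\dots,T-1\}$ and *name* $w\in[T]$. Positions are defined by
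$$\mathrm{pos}(o)=0,\qquad \mathrm{pos}(t,w)=\min\{t+1,T-1\}.$$
A *channel* is a pair $c=(\ell,i)$ of a *level* $\ell\in\{0,\dots,L-1\}$ and a *seed* $i\in\mathbb F_k$. We write $\lfloor t\rfloor_\ell$ and $\lceil t\rceil_\ell$ for $t$ rounded down and up to a multiple of $2^\ell$.

**Lemma 4.1.** *There are vectors $\chi_v\in\{\pm1\}^{\mathbb F_k}$, one per vertex, such that $|\langle\chi_v,\chi_{v'}\rangle|\le\theta k/2$ for $v\neq v'$, and any $r$ of them form a matrix of operator norm at most $\sqrt{2k}$.*

*Proof.* Choose the vectors uniformly at random. The first property holds with probability $1-o(1)$ by Hoeffding's inequality and a union bound. For the second, the restricted isometry theorem [13, Theorem 5.2] gives an absolute constant $c_1>0$ such that, with probability $1-e^{-\Omega(k)}$, every set of at most $c_1k/\log M$ columns of a random $k\times M$ sign matrix has norm at most $\sqrt{2k}$. Here $M=k^6+1$ and $r=o(k/\log M)$. $\square$

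We fix such vectors publicly. We also give each vertex a distinct polynomial $p_v$ of degree at most $6$ over $\mathbb F_k$, as in Kautz and Singleton [14]. The *cell* of $v$ on channel $c=(\ell,i)$ is $(c,p_v(i))$. There are $Lk^2$ possible cells, and two vertices share a cell for at most six seeds.

**The fork problem.** A *line* $\lambda$ assigns a name $\lambda_t$ to each time, and consists of the vertices $(t,\lambda_t)$. A *fork* is an ordered pair $(\lambda,\lambda')$ of lines, possibly equal. Its *ends* are its vertices of time $T-1$. A vertex other than $o$ that lies on neither line is *stray*.

Each vertex has one *reference* per level. With $t=\lfloor\mathrm{pos}(v)\rfloor_\ell$, it is
$$\mathrm{ref}(v,\ell)=\begin{cases}(t,\lambda_t)&\text{if $v=o$ or $v$ lies on $\lambda$,}\\ (t,\lambda'_t)&\text{if $v$ lies on $\lambda'$ but not on $\lambda$,}\\ o&\text{if $v$ is stray.}\end{cases}$$
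The *correct bit* of $v$ on channel $c=(\ell,i)$ is $\beta(v,c)=\chi_{\mathrm{ref}(v,\ell)}(i)$.

**Definition 4.2 (Fork problem).** For every vertex $v$ and channel $c$, Alice holds $x_{v,c}\in\{\pm1\}^m$ and Bob holds $y_{v,c}\in\{\pm1\}^m$. They are promised that, for some fork, $\langle x_{v,c},y_{v,c}\rangle=2\beta(v,c)$ for all $v$ and $c$. Bob must output an end of that fork.

**Lemma 4.3.** *Solving the fork problem with probability $0.6$ requires $\Omega(k^8)$ bits.*

This is proved in Appendix B.1 by reduction from unique disjointness.

**The game.** Both players have the same actions, of three kinds.

- A *main* action $(q,v,c,\sigma)$ consists of a time $q$, a vertex $v$, a channel $c$ and a bit $\sigma\in\{\pm1\}$. The vertex must be $o$ or have time $\lceil q\rceil_{\ell'}$ for some level $\ell'$. The action's cell is the cell of $v$ on $c$.
- An *audit* action $(v,c)$ consists of a vertex and a channel.
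- A *relay* action $(e,h,s)$ consists of a cell $e$, a coordinate $h\in[m]$ and a sign $s$.

Block $0$ contains the main and audit actions. Each pair $(e,h)$ defines another block, containing two relay actions. Thus $J=1+Lk^2m$, and the number of actions is between $k^7$ and $O(k^7L^2)$.

Let $\eta=k^{-K}$ for a sufficiently large absolute constant $K$. Given an input to the fork problem, the payoffs are
$$u_A=H_A+\eta Q+\eta^2U+\eta^3R_A,\qquad u_B=H_B+\eta Q+\eta^2U+\eta^3R_B .$$
The four terms are as follows, with all unspecified values equal to zero.

1. **Watermark.** $H_A$ and $H_B$ are as in Definition 3.1. For each $j\ge1$ and each main action $b$, Alice draws $F_j(b)$ independently and uniformly from $[-1,1]$.

2. **Audit.** If $a$ is the audit action $(v,c)$, and $b$ is a main action with vertex $v$ and channel $c'$, let $\alpha(a,b)=\mathbf 1[c'=c]-1/(Lk)$. Then $Q(a,b)=\alpha(a,b)-\alpha(b,a)$.

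3. **Line.** For a vertex $v=(t,w)$ and a main action $b=(q',v',(\ell,i),\sigma')$, let
$$\kappa(v,b)=\sigma'\chi_v(i)\,\mathbf 1\big[\lfloor\mathrm{pos}(v')\rfloor_\ell=t\big].$$
Against this $b$, a main action $a=(q,v,c,\sigma)$ receives
$$U(a,b)=-\frac{3(\mathrm{pos}(v')-q)_++(q-\mathrm{pos}(v'))_+}{4T}+\frac{\kappa(v,b)-\theta}{100T},$$
where the second fraction is omitted if $v=o$. An audit action receives $U=-2$ against every action in block $0$.

4. **Relay.** Alice's relay action $(e,h,s)$ receives $R_A=\mathbf 1[s=x_{v,c}(h)]$ against a main action with vertex $v$, channel $c$ and cell $e$. Her main action $(q,v,c,\sigma)$ with cell $e$ receives $R_A=\sigma s\,x_{v,c}(h)$ against the relay action $(e,h,s)$. The payoff $R_B$ is defined in the same way with $y$ in place of $x$.

Each player can compute their own payoffs without communication. The audits force channels to be used uniformly. The first fraction in $U$ is the quantile loss [15], which places $q$ near the upper quartile of the opponent's position. The second rewards naming a vertex to which the opponent refers. The relays display one player's vector to the other, who then profits from showing the correct bit.

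**Rich and poor equilibria.** Let $Z$ be the submatrix of $z$ on pairs of main actions, and let $\pi$ be $Z$ normalized to a distribution. Call $z$ *rich* if $Z$ has at least $\rho$ singular values of size at least $\eta^{3/4}$, and *poor* otherwise.

**Lemma 4.4.** *Fix any valid input and any realization of the watermark, and let $z$ be a poor $\eta^4$-CE. Among vertices of time $T-1$, any one that maximizes the sum of the two players' marginal probabilities under $\pi$ is an end of the fork.*

**Proof sketch:** A non-idle vertex is worth playing only if the opponent's bits correlate with its vector $\chi_v$. These vectors are nearly orthogonal, so using more than $r$ vertices makes $z$ rich. With at most $r$ vertices in use, each has almost all of its cells to itself, and almost all displayed bits are correct. A player who is not at an end then almost always chooses a position that is ahead of the opponent with conditional probability at least $0.7$. Both players cannot be ahead that often (see Appendix B.2).

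**Lemma 4.5.** *Fix a valid input and a rich distribution $z$. The probability over the watermark that $z$ is an $\eta^4$-CE is at most $2^{-\rho(J-1)}$.*

The proof is in Appendix B.3. We can now state the main result.

**Theorem 4.6.** *There is an absolute constant $C$ such that learning an $N^{-C}$-CE of an $N\times N$ game requires*
$$\Omega\big(N^{8/7}/\log^{11}N\big)$$
*bits, even when payoffs have $O(\log N)$ bits.*

*Proof.* Take the largest $k$ for which the game has at most $N$ actions, so that $k^7\le N=O(k^7L^2)$. Let $C=K$. After padding, rescaling and rounding, a $D$-bit protocol for $N^{-C}$-CE gives a $D$-bit protocol for $\eta^4$-CE in our game.

Suppose $D\le\rho(J-1)/2$. Given an input to the fork problem, Alice draws the watermark privately and the players run the protocol. For a fixed input and fixed protocol coins, Bob has at most $2^{D+1}$ possible outputs, and this list does not depend on the watermark. By Lemma 4.5 and a union bound, he outputs a rich $\eta^4$-CE with probability $o(1)$. With probability at least $0.6$ he therefore outputs a poor one, from which he finds an end by Lemma 4.4. Lemma 4.3 then gives $D=\Omega(k^8)$.

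Since $\rho=\Omega(k/L^9)$ and $J-1\ge Lk^7$, in either case $D=\Omega(k^8/L^8)$. Substituting $k^7=\Omega(N/L^2)$ proves the theorem. $\square$

In particular, no protocol uses $N^{1+o(1)}\epsilon^{-o(1)}$ bits. We also obtain a bound for full-information learning.

**Corollary 4.7.** *Suppose that in each round both players reveal mixed strategies whose probabilities are multiples of $2^{-p}$. These may depend arbitrarily on the player's own payoffs, the history and random coins. To produce an $N^{-C}$-CE with probability $2/3$, by any function of the history, they need $\Omega\big(N^{1/7}/(p\log^{11}N)\big)$ rounds.*

*Proof.* Each round can be simulated with $O(Np)$ bits. $\square$

## 5 Related Work

Conitzer and Sandholm [1] and Hart and Mansour [2] introduced communication complexity as a measure of the difficulty of learning in games. For Nash equilibria at constant accuracy, Babichenko and Rubinstein [16] proved a polynomial lower bound, which Göös and Rubinstein [5] raised to $N^{2-o(1)}$. The closest result to ours is the $\Omega(N)$ bound of Ganor and Karthik [4] for correlated equilibria at inverse-polynomial accuracy. The algorithms of Peng and Rubinstein [7] and Dagan et al. [8] give $(\log N/\epsilon)^{O(1/\epsilon)}$ communication. Those papers also prove swap-regret lower bounds against adversaries. Such bounds do not constrain players who follow a common algorithm, and self-play can be much faster [17].

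Another line of work shows that correlated equilibria become hard when they are required to be simple. Anagnostides, Kalavasis and Sandholm [18] give sum-of-squares lower bounds for sparse equilibria of normal-form games. Under support bounds, PPAD-hardness is known for polytope games [19] and extensive-form games [20]. Lemma 4.4 is in this spirit, with numerical rank as the measure of simplicity. The watermark lets us remove the restriction on the output.

Several of our components have earlier sources. The fork problem is a relative of sink-of-verifiable-line [21]. Our reduction to it follows the critical block sensitivity method of Huynh and Nordström [22], in the form given by Göös and Pitassi [23], who used randomly self-reducible gadgets. Revealing the dyadic ancestors of a time step resembles the tree-structured adversaries of [7, 8].

## 6 Conclusion

Near-linear communication does not suffice to learn a two-player correlated equilibrium to inverse-polynomial accuracy, although a near-linear answer always exists. Our bound is not known to be tight: the correct exponent lies between $8/7$ and $2$, and we have not optimized the constant $C$. The proof also uses the requirement that a player learn the distribution. It does not cover the weaker task of jointly sampling from an equilibrium that neither player can describe.

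## A Proofs for Section 3

### A.1 Proof of Lemma 3.2

Let $g_a(j)=z(a,j)-\gamma\sum_bz(a,b)F_j(b)$. This is the contribution of recommendation $a$ to Alice's payoff if she swaps it for an action in block $j$. Define
$$X=\sum_a\Big(\max_jg_a(j)-\frac1J\sum_jg_a(j)\Big),\qquad Y=\sum_b\Big(\frac{z(b)}J-\min_jz(j,b)\Big).$$
Both are nonnegative. Let $P$ be the probability that the players choose the same block. Bob's equilibrium condition gives $P\le1/J-Y+\delta$, and Alice's gives
$$\sum_a\max_jg_a(j)\le P-\gamma\sum_{j,b}z(j,b)F_j(b)+\delta .$$
Subtracting the identity $\frac1J\sum_{a,j}g_a(j)=\frac1J-\gamma\sum_{j,b}\frac{z(b)}JF_j(b)$, we obtain
$$X\le-Y+\gamma\sum_{j,b}\Big|z(j,b)-\frac{z(b)}J\Big|+2\delta\le-Y+2\gamma JY+2\delta .$$
The last step uses the fact that, for each $b$, the positive and negative deviations from the mean have equal totals. Thus $X+Y/2\le2\delta$.

The range of $J$ numbers is at most $J$ times the distance from their mean to either extreme. The two sums in the lemma are therefore at most $JX\le2J\delta$ and $JY\le4J\delta$. $\square$

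## B Proofs for Section 4

### B.1 Proof of Lemma 4.3

Let $n=k^5$. Alice holds $X_1,\dots,X_{T-1}\subseteq[n]$ and Bob holds $Y_1,\dots,Y_{T-1}\subseteq[n]$, with $\sum_d|X_d\cap Y_d|\le1$. By Theorem 2.3, deciding whether some $X_d$ meets $Y_d$ takes $\Omega(Tn)=\Omega(k^8)$ bits.

**Choosing the fork.** For each time $t$, the players publicly draw an independent uniform ordering $w_{t,0},\dots,w_{t,T-1}$ of the names. Let $\lambda^0_t=w_{t,0}$. For $d\ge1$, let $\lambda^d_t=w_{t,0}$ if $t<d$, and $\lambda^d_t=w_{t,d}$ otherwise. They also toss a public coin. Define $\phi_0=(\lambda^0,\lambda^0)$, and let $\phi_d$ be $(\lambda^0,\lambda^d)$ on heads and $(\lambda^d,\lambda^0)$ on tails. The *target* fork is $\phi_d$ if $X_d$ meets $Y_d$, and $\phi_0$ if there is no intersection.

For each vertex, there is at most one $d$ for which its references under $\phi_d$ differ from those under $\phi_0$:

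- The idle vertex always refers to $(0,w_{0,0})$.
- A vertex $(t,w_{t,d})$ with $d\ge1$ is stray under every fork except possibly $\phi_d$.
- Under $\phi_d$, the vertex $(t,w_{t,0})$ refers along $\lambda^0$ if $t\ge d$. If $t<d-1$, it refers only to times at which the two lines agree. Only $d=t+1$ remains.

Hence each correct bit of the target fork is either publicly known or equal, up to a public sign, to $2|X_d\cap Y_d|-1$ for a public index $d$.

**Building the vectors.** For each element of $[n]$, let $f=-1$ if it belongs to $X_d$ and $f=1$ otherwise. Define $g$ likewise from $Y_d$. Alice writes $(1,-f,1,f)$ and Bob writes $(1,1,-g,g)$, which have inner product $(1-f)(1-g)$. They concatenate these pieces and append $(1,1)$ and $(-1,-1)$ respectively. The resulting vectors have length $m$ and inner product $4|X_d\cap Y_d|-2$.

By negating Alice's vector when necessary, or using public vectors for a known bit, they obtain a pair with inner product $2\beta(v,c)$ for every $(v,c)$. To each pair they apply a fresh public uniformly random signed permutation of the coordinates. Signed permutations act transitively on pairs of sign vectors with a given inner product. Conditional on the target fork, the resulting input is therefore independent of the coin.

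**Deciding disjointness.** The players run the fork protocol. If Bob outputs $(T-1,w_{T-1,d})$ with $d\ge1$, he sends $d$ and $Y_d$, and Alice checks for an intersection. This test never reports a false intersection.

Suppose $X_d$ meets $Y_d$. The pairs $(\lambda^0,\lambda^d)$ and $(\lambda^d,\lambda^0)$ have the same law, so the coin is uniform given the target fork, the constructed input and the protocol's output. Conditional on success, Bob thus outputs the end of $\lambda^d$ with probability $1/2$. The test detects the intersection with probability at least $0.3$, and four independent repetitions reduce the error below $1/3$. A $D$-bit fork protocol must therefore satisfy $4(D+n+O(\log T))=\Omega(Tn)$. $\square$

### B.2 Proof of Lemma 4.4

We write $O^*(x)$ for a quantity of absolute value at most $k^{c_0}x$, where $c_0$ is an absolute constant independent of $K$. The constant $K$ is chosen last, so that every $O^*(\eta^{1/4})$ term in this appendix is at most $k^{-4}$. A vertex or a vertex–channel pair used as an argument of a distribution stands for the main actions containing it.

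**Step 1: Blocks are balanced.** The distribution $z$ is an $O(\eta)$-CE of $(H_A,H_B)$, and every $F_j$ vanishes outside block $0$. By Lemma 3.2, for every set $S$ of Alice's actions and every $j$,
$$|z(S,j)-z(S,0)|\le\gamma\,z(S,0)+O^*(\eta).\tag{1}$$
The same holds with the players exchanged. This is all we use about the watermark in this proof, so each statement below holds for both players. Summing (1) over $j$, once for each player, gives $z(0,0)\ge1/(4J^2)$.

**Step 2: Channels are uniform.** Let $\pi_0$ be $z$ conditioned on both players being in block $0$. Swaps within that block leave the watermark payoff unchanged, and the relay term is $O(\eta^3)$. Thus $\pi_0$ is an $O^*(\eta^2)$-CE of the game $Q+\eta U$ on block $0$.

Let $\omega$ be Alice's expected audit payoff under $\pi_0$, so that Bob's is $-\omega$. Let $\Delta_A$ and $\Delta_B$ be the players' largest gains in $U$ from swapping their recommendations for main actions. A main action's own payoff $U$ depends only on its pair $(q,v)$. Choosing the channel uniformly makes its expected audit payoff zero against every action. Hence
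$$-\omega+\eta\Delta_A\le O^*(\eta^2),\qquad \omega+\eta\Delta_B\le O^*(\eta^2).$$
Since $|U|\le1$ for main actions, each $\Delta$ is at least the probability that its player audits. It follows that both gains and both audit probabilities are $O^*(\eta)$, and that $\omega=O^*(\eta^2)$.

Alice could also swap every recommendation for its best audit action, losing at most $3$ in $U$. Therefore
$$\sum_a\max_{v,c}\Big(\pi_0(a,(v,c))-\frac{\pi_0(a,v)}{Lk}\Big)=O^*(\eta).$$
For fixed $a$ and $v$ these differences sum to zero over $c$, so each has absolute value at most $Lk$ times their maximum.

The distributions $\pi$ and $\pi_0$ differ by $O^*(\eta)$ in total variation. We conclude that
$$\sum_{a,v,c}\Big|\pi(a,(v,c))-\frac{\pi(a,v)}{Lk}\Big|=O^*(\eta),\tag{2}$$
$$\sum_a\max_{a'\text{ main}}\sum_b\pi(a,b)\big(U(a',b)-U(a,b)\big)=O^*(\eta).\tag{3}$$

Call a vertex *active* for a player if its marginal probability under $\pi$ is at least $\sqrt\eta$.

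**Step 3: Few vertices are active.** Suppose Alice has more than $r$ active vertices. Choose a set $S$ of $r$ of them, excluding $o$. Let $\mathbb E_v$ denote expectation under $\pi$ given that her vertex is $v$, and define
$$W(v,v')=\mathbb E_v[\kappa(v',b)]\qquad(v,v'\in S).$$
Applying (3) to the swap that replaces $v$ by $o$ and keeps $q$ gives $W(v,v)\ge\theta-O^*(\sqrt\eta)\ge\theta/2$.

Let $v_b$, $(\ell_b,i_b)$ and $\sigma_b$ be the vertex, channel and bit of $b$, and put
$$g_v(t,i)=\mathbb E_v\big[\sigma_b\,\mathbf 1[\lfloor\mathrm{pos}(v_b)\rfloor_{\ell_b}=t,\ i_b=i]\big].$$
If $v'$ has time $t$, then $W(v,v')=\langle g_v(t,\cdot),\chi_{v'}\rangle$. By (2), we have $\sum_t|g_v(t,i)|\le1/k+O^*(\sqrt\eta)\le2/k$. Grouping $S$ by time and using Lemma 4.1,
$$\sum_{v'\in S}W(v,v')^2\le2k\sum_{t,i}g_v(t,i)^2\le8 .$$

Suppose $W$ has exactly $\rho'$ singular values of size at least $\theta/4$. Its trace is at most the sum of its singular values, so Cauchy–Schwarz gives
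$$\theta r/2\le\theta r/4+\sqrt{8r\rho'} .$$
Hence $\rho'\ge\rho$.

Finally, $W=EZ\kappa^\top$, where $\kappa$ is viewed as a matrix with rows indexed by $S$, and
$$E(v,a)=\frac{\mathbf 1[a\text{ has vertex }v]}{z(v,\text{main})}.$$
The vertices of $S$ are active, so Steps 1 and 2 give $\|E\|\,\|\kappa\|=O^*(\eta^{-1/2})$. Thus $Z$ has $\rho$ singular values of size at least $\theta/(4\|E\|\|\kappa\|)\ge\eta^{3/4}$. This contradicts the assumption that $z$ is poor. The same argument with $Z^\top$ applies to Bob, so each player has at most $r$ active vertices.

**Step 4: Most bits are correct.** By (1) and the bound on audit probabilities, Alice's inactive vertices have total probability $O^*(\sqrt\eta)$ under $z$. Call $(v,c)$ *clean* if no other vertex active for Alice has the same cell on channel $c$.

Fix a clean pair with cell $e$, and abbreviate $x=x_{v,c}$, $y=y_{v,c}$ and $\beta=\beta(v,c)$. Flipping a relay sign or a main action's bit changes only the relay term of the player's own payoff. Such swaps can therefore gain at most $\eta$ in $R_A$ or $R_B$.

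Consider Bob's action $b=(e,h,-y(h))$. Flipping its sign gains $z((v,c),b)$ against $(v,c)$, and can lose only against inactive vertices. Hence $z((v,c),b)=O^*(\sqrt\eta)$.

Now let $S$ be the set of Alice's main actions with vertex $v$, channel $c$ and bit $-\beta$. Their contribution to her expected relay payoff is
$$-\beta\sum_hx(h)y(h)\,z(S,\text{block }(e,h))+O^*(\sqrt\eta)\le-(2-\gamma m)\,z(S,0)+O^*(\sqrt\eta).$$
Here we used (1) and $\langle x,y\rangle=2\beta$. Flipping the bit negates this contribution, and $\gamma m\le1/4$. So $z(S,0)=O^*(\sqrt\eta)$, and hence $\pi(S)=O^*(\sqrt\eta)$.

For each vertex, at most $6r$ seeds give pairs that are not clean. By (2) with the players exchanged, the probability under $\pi$ that Alice's bit is incorrect is at most
$$6r/k+O^*(\sqrt\eta)=O(L^{-5}).\tag{4}$$

**Step 5: Stray vertices are rare.** For $v=(t,w)$, averaging $\kappa(v,b)$ over a uniform channel with correct bits, when $b$ has vertex $v'$, gives
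$$\bar\kappa(v,v')=\frac1L\sum_\ell\mathbf 1\big[\lfloor\mathrm{pos}(v')\rfloor_\ell=t\big]\frac{\langle\chi_{\mathrm{ref}(v',\ell)},\chi_v\rangle}{k}.$$
Let $\xi(a)$ be twice the probability that Alice plays $a$ and Bob's bit is incorrect, plus the terms of (2) belonging to $a$. Then $\sum_a\xi(a)=O(L^{-5})$ by (2) and (4). For every $v\ne o$,
$$\Big|\sum_b\pi(a,b)\kappa(v,b)-\sum_{v'}\pi(a,v')\bar\kappa(v,v')\Big|\le\xi(a).\tag{5}$$

A stray vertex $v$ is never a reference, so $\bar\kappa(v,\cdot)\le\theta/2$ by Lemma 4.1. Replacing it by $o$ in action $a$ therefore gains at least $(\theta\pi(a)/2-\xi(a))/(100T)$ in $U$. By (3), each player's vertex is stray with probability $O(L^{-5}/\theta)=O(L^{-3})$.

**Step 6: The idle vertex is rare.** Let $P_A$ and $P_B$ be the positions of the players' vertices. Call an action $a$ with first component $q$ *accurate* if
$$\pi(P_B\le q\mid a)\ge0.7\qquad\text{and}\qquad\pi(P_B\ge q\mid a)\ge0.2 .$$
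If the first condition fails, increasing $q$ by one improves the conditional expectation of the quantile term by
$$\frac{3-4\pi(P_B\le q\mid a)}{4T}\ge\frac1{20T}.$$
If the second fails, decreasing $q$ by one improves it by $(1-4\pi(P_B\ge q\mid a))/(4T)\ge1/(20T)$. In each case the new time is in range, and changing the vertex to $o$ costs at most $1/(100T)$. By (3), inaccurate actions have total probability $O^*(\eta)$.

For any time $t'\ge q$ there is a level $\ell$ with $\lfloor t'\rfloor_\ell=\lceil q\rceil_\ell$. Indeed, take the largest level for which $[q,t']$ contains a multiple of $2^\ell$. That multiple is unique.

Let $a$ be accurate with vertex $o$. For some level $\ell$, with $t=\lceil q\rceil_\ell$, we then have $\pi(\lfloor P_B\rfloor_\ell=t\mid a)\ge1/(5L)$. On this event Bob's vertex is either stray or refers at level $\ell$ to one of $(t,\lambda_t)$ and $(t,\lambda'_t)$. One of these two vertices, say $v$, therefore satisfies
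$$\pi\big(a,\{v':\mathrm{ref}(v',\ell)=v\}\big)\ge\frac{\pi(a)}{10L}-\pi(a,\text{stray}).$$
We always have $\bar\kappa(v,v')\ge-\theta/2$, and we have $\bar\kappa(v,v')\ge1/L-\theta/2$ when $\mathrm{ref}(v',\ell)=v$. Since $1/(10L^2)=5\theta/2$, inequality (5) shows that replacing $o$ by $v$ gains at least
$$\frac{\theta\pi(a)-\pi(a,\text{stray})-\xi(a)}{100T}$$
in $U$. Summing over $a$ and using (3) and Step 5, each player is idle with probability $O(L^{-3}/\theta)=O(1/L)$.

**Step 7: An end has large probability.** Let $\mu_A$ and $\mu_B$ be the probabilities that Alice's and Bob's vertices are ends. By Steps 5 and 6, with probability $1-\mu_A-o(1)$ Alice plays an accurate action whose vertex has time $t$ with $q\le t<T-1$. Her position is then $t+1>q$. Thus
$$\pi(P_B<P_A)\ge0.7\,(1-\mu_A-o(1)),$$
and symmetrically for Bob. The two events are disjoint, so $\mu_A+\mu_B\ge4/7-o(1)$.

There are at most two ends, so for one of them the two marginal probabilities sum to at least $1/4$. Every vertex of time $T-1$ that is not an end is stray, and its marginal probabilities sum to $o(1)$. $\square$

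### B.3 Proof of Lemma 4.5

If $z$ is an $\eta^4$-CE, then it is an $O(\eta)$-CE of the watermarked game. View each $F_j$ with $j\ge1$ as a vector indexed by main actions. Lemma 3.2 gives
$$\|ZF_j-d_j\|_2=O^*(\eta),\qquad\text{where } d_j(a)=\frac{z(a,j)-z(a,0)}{\gamma}.$$
The vector $d_j$ depends only on $z$.

Let the rows of $V$ be the top $\rho$ right singular vectors of $Z$. Since $z$ is rich, the display confines $VF_j$ to a fixed cube in $\mathbb R^\rho$ of side $\delta=O^*(\eta^{1/4})\le k^{-4}$.

The matrix $V$ has orthonormal rows and at most $k^8$ columns. By the Cauchy–Binet formula, the squares of its $\rho\times\rho$ minors sum to one, so some minor has absolute value at least $k^{-4\rho}$. Condition on the coordinates of $F_j$ outside that minor. The remaining coordinates are uniform on $[-1,1]^\rho$ and must lie in a set of volume at most $(\delta k^4)^\rho\le1$. This has probability at most $2^{-\rho}$.

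The vectors $F_1,\dots,F_{J-1}$ are independent, which gives the bound $2^{-\rho(J-1)}$. $\square$
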